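# The Optimal Sample Complexity of Learning Nonlocal Models for Periodic Metamaterials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many measurements are needed to learn the homogenized nonlocal model of an unknown periodic metamaterial. For measurable microstructures of bounded contrast in dimension $d$, the lowest Bloch bands can be recovered on the whole Brillouin zone, to accuracy $\varepsilon$, from $O\big((\log\frac1\varepsilon/\log\log\frac1\varepsilon)^d\big)$ eigenfrequencies. No method improves this order, however many other materials it has been trained on. We also examine the hypothesis behind MetaNOR, that the kernels of different microstructures lie near one low-dimensional linear space. On the full acoustic band, the best error with $M$ shared features is $\exp(-\pi\sqrt M+O(\log M))$ in one dimension, and at least $cM^{-3/2}$ in every higher dimension.

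## 1 Introduction

A *metamaterial* owes its dispersive behavior to a microstructure that is far smaller than the distances its waves travel. Resolving that microstructure in a simulation is expensive, so it is usually replaced by a homogenized surrogate. Nonlocal operator regression (NOR) [2, 3] takes the surrogate to be an integral operator and fits its kernel to data.

Each new microstructure requires a new fit. To reduce the cost, Zhang, You and Yu [1] introduced MetaNOR. It learns an $M$-dimensional space of kernels from known materials, and then fits only $M$ coefficients for the new one. The method performs well on one-dimensional bars. Its guarantee, obtained from [4], is conditional. It assumes that the shared space exists and that the regression design is independent and isotropic, and it contains a modeling error that is not estimated. The question behind [1] therefore remains: *how many measurements does an unknown microstructure really require, and how many of them can knowledge of other materials save?*

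We answer this question, up to constant factors, for periodic media of bounded contrast. The coefficients are only measurable, so the cell may contain arbitrarily many interfaces. The bands may cross, so the functions to be learnt need not be differentiable.

**Main Contributions**:

1. We give a ridge regression estimator that recovers any fixed number of bands with uniform error $\exp(-cN^{1/d}\log N)$ from $N$ random wave vectors. It applies to acoustics and elasticity in every dimension, and it needs no training materials, spectral gap or subspace assumption.
2. We prove a matching lower bound for arbitrary measurements of finite precision. It holds for two-component media, even when the learner knows the distribution of tasks. Predicting waves up to time $T$ thus takes $\Theta((\log T/\log\log T)^d)$ measurements.
3. We find the exact order of the metric entropy of the set of all band structures.
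4. We prove the shared-feature hypothesis for periodic bars, with the sharp constant in the exponent. In higher dimensions we show that linear features can converge only algebraically on the full band.

## 2 Nonlocal Operator Regression for Periodic Media

Throughout, $Y=(0,1)^d$ and $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, and the measure on $\mathbb T^d$ has total mass one. We fix the dimension $d$, the number $q$ of displacement components, a contrast bound $\kappa>1$, and the number $J$ of bands to be learnt. Positive constants $c,C$ depend only on $(d,q,\kappa,J)$ and may change from line to line. A superscript $\circ$ marks an estimate.

### 2.1 Nonlocal Models and Bloch Bands

The high-fidelity model is $\rho\,\partial_t^2u=\nabla\cdot(a\nabla u)$ on $\mathbb R^d$. Let $\mathfrak M$ be the set of measurable, $\mathbb Z^d$-periodic pairs $(a,\rho)$ such that $\kappa^{-1}\le\rho\le\kappa$, each $a(x)$ is a symmetric map of $\mathbb R^{q\times d}$ with norm at most $\kappa$, and
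$$\int a\nabla u:\nabla u\ \ge\ \kappa^{-1}\int|\nabla u|^2\qquad\text{for all }u\in C_c^\infty(\mathbb R^d;\mathbb R^q).\tag{1}$$
This covers scalar waves ($q=1$) and, by Korn's inequality, linear elasticity ($q=d$). Cutting off on large cubes shows that (1) also holds on $Y$ for quasi-periodic functions.

Let $0\le\lambda_1(k)\le\lambda_2(k)\le\cdots$ be the Bloch eigenvalues, that is, the squared frequencies at the wave vector $k\in\mathbb T^d$ [5]. Each $\lambda_j$ is even and Lipschitz, uniformly over $\mathfrak M$. By the min–max principle it is within a factor $\kappa^2$ of the corresponding eigenvalue of the Laplacian. Hence we can fix constants $\Lambda$, $\Lambda^+$ and an integer $J^+>J$ such that, for all media and all $k$,
$$\lambda_J(k)\le\Lambda,\qquad \Lambda+2\le\lambda_{J^+}(k)\le\Lambda^+.\tag{2}$$

A continuous symbol $F\ge0$ on $\mathbb T^d$ defines the surrogate $\partial_t^2u+F(-i\nabla)u=0$. If $F(k)=F(0)+\sum_n\gamma_n(1-\cos n\cdot k)$ is an even trigonometric polynomial, with $\gamma_{-n}=\gamma_n$, this is a stable nonlocal model with finite horizon:
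$$\partial_t^2u(x,t)=\sum_{n\in\mathbb Z^d}\gamma_n\big(u(x+n,t)-u(x,t)\big)-F(0)\,u(x,t).\tag{3}$$

A wave *lies in band $j$* if its Bloch component at almost every $k$ belongs to the eigenspace of $\lambda_j(k)$. The operator $F(-i\nabla)$ multiplies that component by $F(k)$. So the choice $F=\lambda_j$ is exact for such waves, including their microscale oscillations. For waves in band $j$ released from rest, the worst relative $L^2$ error up to time $T$ is
$$\mathrm{Err}_T(F)=\sup_{0\le t\le T}\ \sup_k\big|\cos t\sqrt{F(k)}-\cos t\sqrt{\lambda_j(k)}\big|.$$
It satisfies
$$\mathrm{Err}_T(F)\le T\|F-\lambda_j\|_\infty^{1/2},\qquad \mathrm{Err}_T(F)\le\tfrac12\ \Longrightarrow\ \|\sqrt F-\sqrt{\lambda_j}\|_\infty\le 12/T.\tag{4}$$
The second statement holds because, for $\omega>\omega'\ge0$, the mean of $(\cos\omega t-\cos\omega't)^2$ over $[0,T]$ is at least $\frac12-\frac{3}{(\omega-\omega')T}$. Learning a surrogate for long times is therefore the same problem as learning the band.

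### 2.2 Implicit Nonlocal Laws

NOR solves the model for $\partial_t^2u$ before fitting it. We leave it unsolved, and consider laws of the form
$$\sum_{n\in\mathbb Z^d,\ l\ge0}c_{n,l}\,(-\partial_t^2)^l\,u(x+n,t)=0,\qquad\text{with symbol}\quad f(k,\lambda)=\sum_{n,l}c_{n,l}\,e^{in\cdot k}\lambda^l .$$
A Bloch wave obeys the law when $f(k,\lambda_j(k))=0$, which is still a linear condition on the coefficients. Let $\mathcal H_r$ be the Hilbert space of symbols with norm
$$\|f\|_r^2=\sum_{n,l}|c_{n,l}|^2\,r^{4l}\prod_{i=1}^d\cosh(2rn_i).\tag{5}$$
To keep track of multiple eigenvalues we use divided differences in $\lambda$. For nodes $\mu_i\in[0,\Lambda^+]$, set
$$f[k;\mu_1,\dots,\mu_j]=\frac1{2\pi i}\oint_{|\lambda|=\Lambda^++1}\frac{f(k,\lambda)\,d\lambda}{(\lambda-\mu_1)\cdots(\lambda-\mu_j)} .$$
Fix $r_0\ge2$ with $r_0^2\ge2(\Lambda^++1)$. The Cauchy–Schwarz inequality gives
$$|f(k,\lambda)|\le C\|f\|_{r_0}\qquad\text{for }|\mathrm{Im}\,k|\le1,\ |\lambda|\le\Lambda^++1.\tag{6}$$
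For $j\le J^+$, the divided differences are therefore bounded, and Lipschitz in the nodes, with constant $C\|f\|_{r_0}$.

## 3 Proposed Learning Algorithm

The algorithm has one parameter, a large integer $m$. Let $p$ be the largest integer with $2^pr_0\le m^{1/(2d)}$, and put
$$N=\lceil C_0m^d\rceil,\qquad R=2^pr_0,\qquad \zeta=e^{-pm/2},\qquad \tau=\zeta^{\theta/2}.\tag{7}$$
The constants $C_0$ and $\theta$ are fixed in Appendix B.

**Step 1: Measure the New Material.** Draw $k_1,\dots,k_N$ independently and uniformly from $\mathbb T^d$. At each $k_i$, record approximations $\tilde\lambda_{i,1},\dots,\tilde\lambda_{i,J^+}\in[0,\Lambda^+]$ of the lowest $J^+$ eigenvalues.

**Step 2: Collect the Laws That Fit the Data.** Form the sublevel set of the Tikhonov-regularized loss,
$$\mathcal E=\Big\{f\in\mathcal H_R:\ \sum_{i\le N}\sum_{j\le J^+}\big|f[k_i;\tilde\lambda_{i,1},\dots,\tilde\lambda_{i,j}]\big|^2+\zeta^2\|f\|_R^2\le\zeta^2\Big\}.$$

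**Step 3: Find Their Common Zeros.** Call a tuple $0\le\mu_1\le\dots\le\mu_j\le\Lambda$ *admissible at $k$* if
$$\sup_{f\in\mathcal E}\big|f[k;\mu_1,\dots,\mu_i]\big|\le\tau\qquad\text{for }i=1,\dots,j.$$
Let $\lambda_j^\circ(k)$ be the least $\mu_j$ among admissible tuples, or $\Lambda$ if there are none.

The supremum has a closed form. For a functional $\ell$ on $\mathcal H_R$,
$$\sup_{f\in\mathcal E}|\ell(f)|^2=\|\ell\|^2-\mathbf b^*(\mathbf K+\zeta^2\mathbf I)^{-1}\mathbf b .$$
Here $\mathbf K$ is the Gram matrix of the $NJ^+$ data functionals, and $\mathbf b$ lists their inner products with $\ell$. All entries are divided differences of the reproducing kernel
$$\frac1{1-\lambda\lambda'/R^4}\ \prod_{i=1}^d\ \sum_{n\in\mathbb Z}\frac{\cos n(k-k')_i}{\cosh2Rn},$$
which does not depend on the material.

**Step 4: Build the Nonlocal Model.** Given a target accuracy $\varepsilon$, let $F_j^\circ$ be the Fejér mean of order $\lceil\varepsilon^{-2}\rceil$ of the even part of $\lambda_j^\circ$. It is a nonnegative, even trigonometric polynomial, and so defines a model (3).

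### 3.1 Prediction Error Bounds

**Assumption 3.1 (Measurement accuracy).** The data satisfy $|\tilde\lambda_{i,j}-\lambda_j(k_i)|\le\eta$. The errors are otherwise arbitrary.

Write
$$\mathsf n(\varepsilon)=\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)^d .$$
Let $\mathcal N(\varepsilon)$ be the least number of balls of radius $\varepsilon$ in $C(\mathbb T^d;\mathbb R^J)$ that cover the band structures $(\lambda_1,\dots,\lambda_J)$ of all media in $\mathfrak M$.

**Theorem 3.2.** *The following hold for all sufficiently small $\varepsilon$.*

*(i) There is a choice of $m$, with $c\,\mathsf n(\varepsilon)\le N\le C\,\mathsf n(\varepsilon)$, such that for every medium in $\mathfrak M$, with probability at least $1-e^{-cN}$ over the wave vectors,*
$$\max_{j\le J}\ \sup_{k\in\mathbb T^d}|\lambda_j^\circ(k)-\lambda_j(k)|\le\varepsilon$$
*for all data satisfying Assumption 3.1 with $\eta=\varepsilon^C$.*

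*(ii) There is a finite family $\mathfrak F\subset\mathfrak M$ of two-component media with the following property. Suppose a procedure makes $N'$ measurements of any kind, each with at most $\varepsilon^{-A}$ possible outcomes. It may be adaptive and randomized, and it may know $\mathfrak F$. If it recovers $\lambda_1$ within $\varepsilon$, with probability at least $1/2$ for a uniformly chosen member of $\mathfrak F$, then $N'\ge c\,\mathsf n(\varepsilon)/A$.*

*(iii) If $\Phi:\mathfrak M\to\mathbb R^{N'}$ is continuous in the $L^\infty$ norm and $N'\le c\,\mathsf n(\varepsilon)$, then two media with the same value of $\Phi$ have first bands more than $2\varepsilon$ apart.*

*(iv) The metric entropy satisfies*
$$c\,\frac{(\log(1/\varepsilon))^{d+1}}{(\log\log(1/\varepsilon))^{d}}\ \le\ \log\mathcal N(\varepsilon)\ \le\ C\,\frac{(\log(1/\varepsilon))^{d+1}}{(\log\log(1/\varepsilon))^{d}} .$$

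The proof is in Appendices B and C. The lower bounds use scalar media, or $q$ uncoupled copies of them.

**Corollary 3.3.** *Let $T$ be large. From $O((\log T/\log\log T)^d)$ eigenvalues, each known to accuracy $T^{-C}$, the algorithm gives with high probability models (3) with $\mathrm{Err}_T(F_j^\circ)\le1/T$ for all $j\le J$. With $T^{O(1)}$ outcomes per measurement, the same order of measurements is necessary even to guarantee $\mathrm{Err}_T\le1/2$ in the first band with probability $1/2$.*

*Proof.* Take $\varepsilon=T^{-4}/2$ in (i). Since $\lambda_j$ is even and Lipschitz, $\|F_j^\circ-\lambda_j\|_\infty\le2\varepsilon$, and (4) applies. Conversely, by (4), a symbol with $\mathrm{Err}_T\le1/2$ is within $C/T$ of $\lambda_1$, and (ii) applies. ∎

**Remark 1.** Meta-training can at best reveal the distribution of tasks. By (ii), for the worst distribution it saves at most a constant factor over Steps 1–4. Part (iii) shows that exact data, or a continuous nonlinear encoder in place of linear features, does not help either.

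**Remark 2.** A ball of bounded analytic functions of $d$ variables has entropy of order $(\log\frac1\varepsilon)^{d+1}$ [14]. By (iv), band structures have smaller entropy, although they can have kinks and conical points. Their entropy has the order found for entire functions of exponential type.

### 3.2 Shared Linear Features

An $M$-dimensional space of kernels has a space of symbols of dimension at most $M$. The best accuracy that shared linear features can reach on the acoustic band is therefore governed by the Kolmogorov width
$$\mathsf w_M=\inf_{\dim V\le M}\ \sup_{(a,\rho)\in\mathfrak M}\ \inf_{F\in V}\|\lambda_1-F\|_{C([-\pi,\pi]^d)} .$$

**Theorem 3.4.** *Let $q=1$. If $d=1$, then*
$$cM^{-4}e^{-\pi\sqrt M}\le\mathsf w_M\le Ce^{-\pi\sqrt M},$$
*and the lower bound already holds for bars with two layers per period. If $d\ge2$, then $\mathsf w_M\ge cM^{-3/2}$.*

The proof is in Appendix D.

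**Remark 3.** For bars, $(\pi^{-2}+o(1))\log^2\frac1\varepsilon$ features are necessary and sufficient. This supports the low-dimensional structure observed in the periodic experiment of [1]. For $d\ge2$ at least $c\,\varepsilon^{-2/3}$ features are needed, which is exponentially more than $\mathsf n(\varepsilon)$ as a function of $\log\frac1\varepsilon$. The obstruction is a Bragg kink whose position depends on the material. It does not affect a small neighborhood of $k=0$, where $\lambda_1$ is analytic.

## 4 Conclusion

We have shown that the nonlocal model of a periodic medium can be learnt from $\Theta((\log T/\log\log T)^d)$ measurements for prediction up to time $T$. The optimal order is reached by linear regression, once the law is written implicitly. The results are asymptotic, and we have neither optimized the constants nor tested the estimator numerically. The upper bound uses eigenfrequency data. We do not know whether pointwise displacement data under general loads reach the same rate, and disordered microstructures are not covered.

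## Appendix A Related Works

**Nonlocal Surrogates.** Santosa and Symes [7] derived dispersive effective models from the first Bloch band. Weckner and Silling [6] obtained nonlocal kernels from dispersion curves, and Kazemi et al. [8] used the same Fourier correspondence for design. NOR [2, 3] and MetaNOR [1] learn the kernel from data. We know of no earlier matching bounds on the number of measurements over a class of microstructures.

**Approximation of Band Structures.** Wang, Craster and Li [9] reconstruct the bands of a given crystal by sampling adaptively near singular points. Srivastava [10] studies the Kolmogorov widths of reduced Bloch bases for a given medium. In molecular physics, Opalka and Domcke [11] interpolate a characteristic polynomial to pass through eigenvalue crossings. With the local factorization in Lemma B.3, their idea would give $O(\log^d\frac1\varepsilon)$ samples. By Remark 2, local analyticity alone cannot give the optimal order. Recovering a set from a regularized Christoffel function, as in Step 3, is due to [12, 13]. The rates proved in [12] for graphs of Lipschitz functions are algebraic.

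**Entropy and Widths.** That the Bloch variety is the zero set of an entire function is classical [5]. Widths of holomorphic functions on a fixed domain are treated in [15]. Mandache [16] used polylogarithmic entropy of spectral boundary data to prove instability of an inverse problem. Tracking a Gram determinant across scales goes back to work on harmonic functions of polynomial growth [17, 18]. The new step here is Proposition B.2, which bounds the contraction of volumes modulo the Bloch variety, uniformly in the scale and the medium. The Borsuk–Ulam argument follows [21]. Appendix D draws on the analytic structure of one-dimensional bands [22], and on the rational approximation methods of Newman [25] and Ganelius (see [24]).

## Appendix B Detailed Proof of the Upper Bound

We use two known results.

**(T1) Random nets** [19]. Let $\mathcal V$ be a real vector space of continuous functions on $\mathbb T^d$, of dimension at most $v$, and let $\beta>0$. Take $N\ge C_\beta v$ independent uniform samples. With probability at least $1-e^{-c_\beta N}$, every set $\{g>0\}$ with $g\in\mathcal V$ and measure at least $\beta$ contains a sample. This is the $\varepsilon$-net theorem, since these sets have VC dimension at most $v$.

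**(T2) Propagation of smallness** ([20], combined with the two-constants theorem). Let $g$ be holomorphic, with $|g|\le1$, on a ball of radius $2s$ in $\mathbb C^d$ with real center. Let $S$ fill at least a fraction $\beta$ of the concentric real ball of radius $s$. Then $|g|\le C(\sup_S|g|)^\theta$ on the concentric complex ball of radius $s$, where $C$ and $\theta\in(0,1)$ depend only on $d$ and $\beta$.

Fix a medium, and put $U_r=\{(k,\lambda)\in\mathbb C^{d+1}:|\mathrm{Im}\,k|_\infty\le r,\ |\lambda|\le r^2\}$. The first lemma constructs an exact implicit law at each scale.

**Lemma B.1.** *For each $r\ge r_0$ there is a function $D_r$, holomorphic near $U_r$ and $2\pi\mathbb Z^d$-periodic in $k$, with the following properties.*

*(a) $|D_r|\le e^{Cr^d}$ on $U_r$, and $|D_r(k,-r^2/8)|\ge e^{-Cr^d}$ for real $k$.*

*(b) For real $k$, the function $D_r(k,\cdot)$ vanishes at each eigenvalue in $[0,r^2]$ to at least its multiplicity.*

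*(c) For real $k$ and $|\lambda|\le\Lambda+1$, we have $|D_r(k,\lambda)|\ge r^{-Cr^d}\prod_{j\le J^+}|\lambda-\lambda_j(k)|$.*

*Proof.* On $H^1_{\rm per}(Y;\mathbb C^q)$, let $\mathcal A(k,\lambda)$ be the operator of the form
$$\int_Ya(\nabla+ik)u:\overline{(\nabla+i\bar k)v}-\lambda\int_Y\rho\,u\cdot\bar v .$$
Divide $Y$ into cubes $Q$ of side $h=1/\lceil8d\kappa r\rceil$, with centers $x_Q$. Define
$$(\Pi(k)u)_Q=h^{-d/2}\int_Qe^{ik\cdot(x-x_Q)}u\,dx,\qquad \alpha=\frac1{2\kappa h^2},\qquad G=\mathcal A+\alpha\,\Pi(\bar k)^*\Pi(k).$$
The map $\Pi(k)$ takes values in a space of dimension $qh^{-d}\le Cr^d$, and $G$ is holomorphic in $(k,\lambda)$.

We claim that $G$ is coercive on $U_r$. Write $k=\xi+iy$ and $w=e^{i\xi\cdot x}u$. Since $a$ is symmetric, the terms of the form that are linear in $y$ are purely imaginary. Thus
$$\mathrm{Re}\langle\mathcal Au,u\rangle\ge\kappa^{-1}\|\nabla w\|^2-\kappa(d+1)r^2\|w\|^2 .$$
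We have $\|\Pi(\xi)\|\le1$, and both $\Pi(k)$ and $\Pi(\bar k)$ are within $e^{drh/2}-1\le1/8$ of $\Pi(\xi)$. Poincaré's inequality on the cubes gives $\|w\|^2\le|\Pi(\xi)u|^2+h^2\|\nabla w\|^2$. Therefore
$$\mathrm{Re}\langle\Pi(k)u,\Pi(\bar k)u\rangle\ge\tfrac12\|w\|^2-h^2\|\nabla w\|^2 .$$
Since $\alpha\ge4\kappa(d+1)r^2$, it follows that
$$\mathrm{Re}\langle Gu,u\rangle\ge\frac1{2\kappa}\|\nabla w\|^2+\frac\alpha4\|w\|^2 .$$
So $G$ is invertible near $U_r$, and $\|G^{-1}\|_{L^2\to L^2}\le4/\alpha$ on $U_r$. Set
$$D_r=\det\big(\mathbf I-\alpha\,\Pi(k)\,G^{-1}\,\Pi(\bar k)^*\big).$$
The matrix has norm at most $7$, which gives the upper bound in (a). Replacing $k$ by $k+2\pi n$ conjugates the matrix by a diagonal unitary, so $D_r$ is periodic.

Now let $k$ be real. If $\mathcal A\phi=0$, then $\phi=\alpha G^{-1}\Pi^*\Pi\phi$. Hence $\Pi$ maps the eigenspace injectively into the kernel of the matrix. The determinant of a holomorphic matrix vanishes to order at least the dimension of its kernel, which proves (b).

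Let $\phi_j$ be eigenfunctions that are orthonormal with weight $\rho$, and put $v_j=\sqrt\alpha\,\Pi\phi_j$. Off the spectrum, the resolvent identity gives
$$\frac1{D_r}=\det(\mathbf I+\alpha\Pi\mathcal A^{-1}\Pi^*)=\det\Big(\mathbf I+\sum_jt_jv_jv_j^*\Big),\qquad t_j=\frac1{\lambda_j-\lambda}.$$
Moreover, $\sum_jv_jv_j^*=\alpha\Pi\rho^{-1}\Pi^*\le Cr^2\mathbf I$. At $\lambda=-r^2/8$ the last matrix has norm at most $C$, which completes (a).

If $|\lambda|\le\Lambda+1$, then $|t_j|\le1$ for $j>J^+$ by (2). Regard $t_1,\dots,t_{J^+}$ as free variables. The determinant is affine in each of them, and it is bounded by $(Cr^2)^{Cr^d}$ on the unit polydisc. By Cauchy's inequalities it is at most $r^{Cr^d}\prod_{j\le J^+}(1+|t_j|)$. Since $1+|t_j|\le C/|\lambda_j-\lambda|$, this proves (c). ∎

For $f\in\mathcal H_{r_0}$, define its residual at $k$ by
$$|f|_k=\max_{j\le J^+}\big|f[k;\lambda_1(k),\dots,\lambda_j(k)]\big| .$$
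The next result is the source of the factor $\log N$ in the exponent. One dimension $M$ gains a factor $e^{-m/2}$ at each of the $p$ dyadic scales.

**Proposition B.2.** *Let $m$ and $p$ be positive integers with $R=2^pr_0\le m$. There is a subspace $W\subset\mathcal H_{r_0}$, depending on the medium, with $\dim W\le Cm^d$, such that every $f\in\mathcal H_R$ has some $w\in W$ with*
$$\sup_k|f-w|_k\le Ce^{-pm/2}\|f\|_R .$$

*Proof.* For $r\ge r_0$, let $\mathcal I_r$ be the closed subspace of $f\in\mathcal H_r$ with $|f|_k=0$ for all real $k$. Let $\mathcal Q_r=\mathcal H_r/\mathcal I_r$. Inclusion induces a compact map $T_r:\mathcal Q_{2r}\to\mathcal Q_r$. We write $\mathrm{vol}$ for the square root of a Gram determinant. Fix $r\in[r_0,m]$ and put $D=D_{2r}$.

*The ambient inclusion.* The map $\mathcal H_{2r}\to\mathcal H_r$ is diagonal in the monomials $e^{in\cdot k}\lambda^l$. By (5), the corresponding singular value is at most $e^{-l-r|n|_1/2}$. List the singular values as $\sigma_1\ge\sigma_2\ge\cdots$, with monomials $e_1,e_2,\dots$ normalized in $\mathcal H_{2r}$. The number $K$ of singular values exceeding $e^{-m}$ satisfies
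$$K\le m(1+4m/r)^d\le5^dm^{d+1}r^{-d}.\tag{8}$$

*The mean of $\log|D|$.* The norm (5) is an $L^2(\nu)$ norm. Here $\nu$ is the average of the Haar measures on the $2^d$ tori $\{\mathrm{Im}\,k=y,\ |\lambda|=r^2\}$ with $y\in\{\pm r\}^d$. For any $|y|_\infty\le r$, let $\mathcal R(y)$ be the mean of $\log|D|$ over the corresponding torus.

For real $k$, the function $Cr^d-\log|D(k,\cdot)|$ is nonnegative and superharmonic on $|\lambda|\le r^2$. By Lemma B.1(a) it is $O(r^d)$ at $\lambda=-r^2/2$. The Poisson kernel at that point is at least $1/3$, so $\mathcal R(0)\ge-Cr^d$. Since $\log|D|$ is plurisubharmonic, $\mathcal R$ is convex. Hence
$$\mathcal R(y)\ge2\mathcal R(0)-\mathcal R(-y)\ge-Cr^d .$$

*Multiplication by $D$ loses little volume.* The functions $\tilde e_i=e_i/\sigma_i$, $i\le K$, are orthonormal in $\mathcal H_r$. Choose an orthonormal basis $g_i$ of their span for which the $Dg_i$ are orthogonal. By Jensen's inequality,
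$$\log\mathrm{vol}_{\mathcal H_r}(D\tilde e_1,\dots,D\tilde e_K)^2=\sum_i\log\int|D|^2|g_i|^2\,d\nu\ \ge\ \int\log|D|^2\,\sum_i|g_i|^2\,d\nu .$$
The weight $\sum|g_i|^2=\sum|\tilde e_i|^2$ is constant on each torus and has integral $K$. So the right side is at least $-Cr^dK$, and
$$\mathrm{vol}_{\mathcal H_r}(De_1,\dots,De_K)\ge\sigma_1\cdots\sigma_K\,e^{-Cr^dK}.\tag{9}$$

*Contraction in the quotient.* Let $f_1,\dots,f_M$ be unit vectors in $\mathcal H_{2r}$. A compact map multiplies $n$-dimensional volumes by at most the product of its $n$ largest singular values. Since $\|De_i\|_{2r}\le e^{Cr^d}$,
$$\mathrm{vol}_{\mathcal H_r}(f_1,\dots,f_M,De_1,\dots,De_K)\le\sigma_1\cdots\sigma_K\,e^{-mM}e^{Cr^dK}.\tag{10}$$
By Lemma B.1(b), each $De_i$ lies in $\mathcal I_r$. The left side of (10) is therefore at least
$$\mathrm{vol}_{\mathcal Q_r}(f_1,\dots,f_M)\cdot\mathrm{vol}_{\mathcal H_r}(De_1,\dots,De_K).$$
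Divide by (9) and use (8). The powers of $r$ cancel, leaving
$$\mathrm{vol}_{\mathcal Q_r}(f_1,\dots,f_M)\le\exp(-mM+C_1m^{d+1}),$$
with $C_1$ independent of $r$. Take $M=\lceil2C_1m^d\rceil$. Then the $M$-th exterior power satisfies $\|\wedge^MT_r\|\le e^{-mM/2}$.

*Composition.* The natural map $T:\mathcal Q_R\to\mathcal Q_{r_0}$ is a product of $p$ such maps. Its $M$-th singular value thus satisfies
$$s_M(T)^M\le\|\wedge^MT\|\le e^{-pmM/2}.$$
So $T$ is within $e^{-pm/2}$ of a map of rank less than $M$. Let $W$ be a lift of the range of that map to $\mathcal H_{r_0}$. By (6), $|g|_k\le C\|g\|_{\mathcal Q_{r_0}}$ for all $g$, and the claim follows. ∎

**Lemma B.3.** *There are $\beta_0,\theta>0$, independent of the medium, with the following property. If $\|f\|_{r_0}\le1$ and $|f|_k\le E$ outside a set of measure at most $\beta_0$, then*
$$\big|f[k;\lambda_1(k),\dots,\lambda_j(k)]\big|\le CE^\theta\qquad\text{for all }k\in\mathbb T^d,\ j\le J.$$

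*Proof.* Fix a real $k_0$. By (2), some $\Lambda_0\in[\Lambda+\frac12,\Lambda+1]$ is at distance at least $c$ from every $\lambda_j(k_0)$. By Lemma B.1(c), $|D_{r_0}(k_0,\cdot)|\ge c$ on the circle $|\lambda|=\Lambda_0$. By Lemma B.1(a) and Cauchy's estimates, $D_{r_0}(k,\cdot)$ has no zero on this circle for complex $k$ with $|k-k_0|<2c_0$. Here $c_0\le1/2$ is a uniform constant.

The zeros inside the circle are then the roots of a monic polynomial $P(k,\cdot)$ of constant degree $n$, with coefficients holomorphic in $k$. For real $k$, Lemma B.1(b) and (c) show that these roots are exactly $\lambda_1(k),\dots,\lambda_n(k)$. In particular $J\le n<J^+$. For $0\le l<n$, set
$$g_l(k)=\frac1{2\pi i}\oint_{|\lambda|=\Lambda+2}\frac{\lambda^lf(k,\lambda)}{P(k,\lambda)}\,d\lambda .$$
These functions are holomorphic and bounded by $C$, by (6) and because $|P|\ge1$ on the contour. For real $k$, $g_l(k)$ is the divided difference of $\lambda^lf$ at $\lambda_1(k),\dots,\lambda_n(k)$. The Leibniz rule gives $|g_l(k)|\le C|f|_k$.

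Let $\beta_0$ be half the measure of a real ball of radius $c_0$. Then (T2) gives $|g_l(k_0)|\le CE^\theta$. Finally, at $k_0$ and for $j\le J$,
$$f[k_0;\lambda_1,\dots,\lambda_j]=\frac1{2\pi i}\oint\frac fP\prod_{j<l\le n}(\lambda-\lambda_l)\,d\lambda .$$
This is a combination of the $g_l(k_0)$ with bounded coefficients. ∎

**Proof of Theorem 3.2(i).** Use the parameters (7), with $\theta$ from Lemma B.3. Take $W$ from Proposition B.2. For each $j\le J^+$, apply (T1) with $\beta=\beta_0/(4J^+)$ to the functions
$$k\mapsto\mathrm{Re}\,w[k;\lambda_1(k),\dots,\lambda_j(k)]-t,\qquad w\in W,\ t\in\mathbb R .$$
If $C_0$ is large, all $J^+$ conclusions hold with probability at least $1-e^{-cN}$. This event does not involve the measurement errors. Assume that it occurs, that $m$ is large, and that $\eta\le\zeta$.

*The true eigenvalues are admissible.* Let $f\in\mathcal E$. Then $\|f\|_{r_0}\le\|f\|_R\le1$, and $|f|_{k_i}\le\zeta+C\eta\le C\zeta$ for each $i$. The approximation $w$ from Proposition B.2 then also satisfies $|w|_{k_i}\le C\zeta$. Apply the net property to $\pm w$ and $\pm iw$. It shows that $|w|_k\le C\zeta$, and hence $|f|_k\le C\zeta$, outside a set of measure $\beta_0$.

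By Lemma B.3, the first $J$ divided differences of $f$ at the true eigenvalues are at most $C\zeta^\theta\le\tau$ for every $k$. So $(\lambda_1(k),\dots,\lambda_j(k))$ is admissible, and $\lambda_j^\circ\le\lambda_j$.

*Admissible tuples cannot be much lower.* Let $(\mu_1,\dots,\mu_j)$ be admissible at $k$, with $\mu_j<\lambda_j(k)$. Put $\delta=\min(1,\lambda_j(k)-\mu_j)$. By Lemma B.1(a) and (b), $\|D_R\|_R\le e^{CR^d}$, and each data functional of $D_R$ is at most $C\eta\,e^{CR^d}$. Thus $D_R/Z\in\mathcal E$ for $Z=C\sqrt N e^{CR^d}$, and so
$$\big|D_R[k;\mu_1,\dots,\mu_i]\big|\le Z\tau\qquad(i\le j).$$
Consider
$$g(\lambda)=\frac{\prod_{i<j}(\lambda-\lambda_i(k))}{D_R(k,\lambda)} .$$
By Lemma B.1(c), $g$ is holomorphic within distance $\delta/2$ of $[0,\mu_j]$, and it is bounded there by $R^{CR^d}(2/\delta)^{J^+}$. By Cauchy's estimates, its divided differences of order less than $J$ on $[0,\mu_j]$ are at most $R^{CR^d}(2/\delta)^{2J^+}$. Since $D_Rg$ is monic of degree $j-1$, the Leibniz rule yields
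$$1=\sum_{i\le j}D_R[k;\mu_1,\dots,\mu_i]\;g[\mu_i,\dots,\mu_j]\ \le\ JZ\tau\,R^{CR^d}(2/\delta)^{2J^+}.$$
By (7), $R^d\le\sqrt m$ and $\log(1/\tau)\ge c\,m\log m$. Therefore $\delta\le m^{-c_1m}$ for a constant $c_1>0$, and
$$\lambda_j-m^{-c_1m}\le\lambda_j^\circ\le\lambda_j .$$

Choose the least $m$ with $m^{-c_1m}\le\varepsilon$. Then $m^d$ has order $\mathsf n(\varepsilon)$, and $\zeta\ge m^{-Cm}\ge\varepsilon^C$. ∎

**Proof of the upper bound in Theorem 3.2(iv).** Take a finite family of media whose band structures are pairwise at least $3\varepsilon$ apart. By Fubini's theorem, some choice of wave vectors satisfies the conclusion of (i) for at least half of the family. Round the data to a grid of mesh $\eta=\varepsilon^C$. Media in this half have different rounded data, because the estimate depends only on the data. The family therefore has at most $2(C/\eta)^{NJ^+}$ members. This gives $\log\mathcal N(3\varepsilon)\le C\,\mathsf n(\varepsilon)\log\frac1\varepsilon$. ∎

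## Appendix C Detailed Proof of the Lower Bounds

For an integer $n\ge2$, put
$$\mathcal G=\{g\in2\pi\mathbb Z^d:0<|g|_\infty\le2\pi n\},\qquad \mathcal S=\{k\in\mathbb R^d:\tfrac12\le|k|\le1\},$$
and for $w\in\mathbb R^{\mathcal G}$ define
$$F_w(k)=\sum_{g\in\mathcal G}\frac{w_g}{|g|^2+2k\cdot g}.$$

**Lemma C.1.** *We have $\sup_{\mathcal S}|F_w|\ge n^{-Cn}|w|_\infty$.*

*Proof.* Normalize so that $|w|_\infty=|w_{g_0}|=1$, and write $g_0=2\pi(l_1,\dots,l_d)$. Let $g^*=2g/|g|^2$, and let $X$ be the supremum of $|F_w|$ on the complex unit ball. Expanding
$$F_w(k)=\sum_gw_g|g|^{-2}\sum_{j\ge0}(-k\cdot g^*)^j$$
and using Cauchy's inequalities, we find for every multi-index $\beta$
$$\Big|\sum_gw_g|g|^{-2}(g^*)^\beta\Big|\le d^{|\beta|/2}X.\tag{11}$$
Consider the polynomial
$$P(\xi)=\prod_{i=1}^d\ \prod_{|l|\le n,\ l\ne l_i}\big(\xi_i-\pi l|\xi|^2\big).$$
It has degree at most $4dn$, and the absolute values of its coefficients sum to at most $n^{Cn}$. At $\xi=g^*$, the factor indexed by $(i,l)$ equals $2(g_i-2\pi l)/|g|^2$. Hence $P(g^*)=0$ for $g\in\mathcal G\setminus\{g_0\}$, while $|P(g_0^*)|\ge n^{-Cn}$. Summing (11) against the coefficients of $P$ gives $X\ge n^{-Cn}$.

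Finally, $F_w$ is holomorphic and bounded by $Cn^d$ on the complex ball of radius $2$. So (T2) transfers the lower bound to $\mathcal S$. ∎

Let $a$ be the identity. For $w\in[0,1]^{\mathcal G}$ with $w_{-g}=w_g$, and a small $t>0$, set
$$\rho_w=1+t\sum_{g\in\mathcal G}\sqrt{w_g}\,e^{ig\cdot x}.$$
The parameter $w$ ranges over a cube of dimension $|\mathcal G|/2\ge n^d$.

For $k\in\mathcal S$, the number $|k|^2/\lambda_1^w(k)$ is the top eigenvalue of $S\rho_wS$, where $S=|k|\,|{-i\nabla}+k|^{-1}$ acts on periodic functions. The operator $S^2$ has the simple top eigenvalue $1$. Its other eigenvalues are $s_g=|k|^2/|k+g|^2\le1/2$. The perturbation $S(\rho_w-1)S$ has norm at most $t|\mathcal G|$. Its first-order contribution to the top eigenvalue vanishes, and its second-order contribution is $t^2\sum_gw_gs_g/(1-s_g)$. Hence, uniformly on $\mathcal S$,
$$\frac1{\lambda_1^w(k)}=\frac1{|k|^2}+t^2F_w(k)+O(t^3n^{3d}).$$
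Choose $t=n^{-C'n}$ with $C'$ large. For large $n$ the densities take values in $(\kappa^{-1},\kappa)$, and Lemma C.1 gives
$$|w-w'|_\infty\ge n^{-n}\quad\Longrightarrow\quad\sup_{\mathcal S}|\lambda_1^w-\lambda_1^{w'}|\ge n^{-C_2n}.\tag{12}$$
Take the largest $n$ with $n^{-C_2n}\ge4\varepsilon$. Then $n^d$ has order $\mathsf n(\varepsilon)$, and $n\log n$ has order $\log\frac1\varepsilon$.

**Proof of Theorem 3.2(iii).** If $N'<n^d$, the Borsuk–Ulam theorem gives opposite points $w,w'$ on the boundary of the cube at which $\Phi$ agrees. They satisfy $|w-w'|_\infty=1$, so (12) applies. ∎

**Proof of Theorem 3.2(ii) and of the lower bound in (iv).** Let $w$ run over the grid of mesh $n^{-n}$ in the cube. Each $\rho_w$ is a weak-$*$ limit of periodic densities taking only the values $\kappa^{-1}$ and $\kappa$. Since $S$ is compact, $S\rho S$ converges in norm along such a sequence, so $\lambda_1(k)$ converges for each $k\in\mathcal S$. Only finitely many $k$ are needed to witness (12) on the grid.

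We thus obtain a family $\mathfrak F$ of two-component media whose first bands are pairwise at least $3\varepsilon$ apart, with
$$\log|\mathfrak F|\ge n^{d+1}\log n\ge c\,\mathsf n(\varepsilon)\log\tfrac1\varepsilon .$$
This proves the lower bound in (iv).

Once its internal randomness is fixed, a procedure as in (ii) has at most $\varepsilon^{-AN'}$ outputs. Each output is correct for at most one member of $\mathfrak F$. Success with probability $1/2$ therefore requires $\varepsilon^{-AN'}\ge|\mathfrak F|/2$, which proves (ii). ∎

## Appendix D Detailed Proof for Shared Linear Features

### D.1 The Upper Bound for Bars

Let $\Delta(\lambda)$ be half the trace of the monodromy matrix, and put $\chi=(1-\Delta)/2$. We use the following facts from Floquet theory [23]:

- $\chi$ is a real entire function of order at most $1/2$.
- Its zeros are real and nonnegative, and the zero at $0$ is simple.
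- It maps $(-\infty,\lambda_1(\pi))$ onto $(-\infty,1)$ with positive derivative.
- $\chi(\lambda_1(k))=s$, where $s=\sin^2(k/2)$.

Let $\psi$ be the inverse of this branch, so that $\lambda_1(k)=\psi(s)$.

We claim that $\psi$ extends to a holomorphic self-map of the upper half-plane. The partial Hadamard products of $\chi$ are polynomials with real roots, so all their critical values are real. Their local inverses at $0$ therefore continue to the upper half-plane. They take no real value there, and they have positive derivative at $0$, so they map the half-plane into itself. Such maps form a normal family, and these ones converge to $\psi$ near $0$. This proves the claim.

The function $\psi$ is real analytic on $(-\infty,1)$ and vanishes at $0$. Nevanlinna's representation therefore reads
$$\psi(s)=\int_{[0,1]}\frac{s}{1-ts}\,d\nu_0(t),\qquad\nu_0\ge0 .$$
There is no atom at $t=1$, because $\psi(1)=\lambda_1(\pi)$ is finite. Substituting $x=\frac{1-s}{1+s}$ and $y=\frac{1-t}{1+t}$ gives
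$$\lambda_1(\pi)-\lambda_1(k)=\int_{(0,1]}\frac x{x+y}\,d\nu(y),\qquad\nu\ge0.\tag{13}$$
Since $\lambda_1$ is Lipschitz, the left side is at most $C\sqrt x$. Hence $\nu((0,x])\le C\sqrt x$.

Ganelius's lemma [24, Theorem 2.6, with exponent $1/4$] provides points $x_1,\dots,x_{M-1}\in(0,1]$ such that
$$B(x)=\prod_i\frac{x-x_i}{x+x_i}\qquad\text{satisfies}\qquad\max_{0\le x\le1}x^{1/4}|B(x)|\le Ce^{-\pi\sqrt M/2}.$$
Let $V$ be spanned by $1$ and the functions $x^l/\prod_i(x+x_i)$, $1\le l\le M-1$. This space does not depend on the medium. Because $B(-y)B(y)=1$, the function $x\mapsto x\,(1-B(x)B(y))/(x+y)$ belongs to $V$ for each $y$. Using it in place of the integrand in (13) produces an element of $V$, with error at most
$$Ce^{-\pi\sqrt M}\int\frac{x^{3/4}y^{-1/4}}{x+y}\,d\nu(y)\ \le\ Ce^{-\pi\sqrt M}\sum_{j\in\mathbb Z}\frac{2^{j/4}}{1+2^j}\ \le\ Ce^{-\pi\sqrt M}.$$
Here the integral was split over the intervals $2^jx<y\le2^{j+1}x$. ∎

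### D.2 The Lower Bound for Bars

Take $a=\rho=1$ on half of the cell, and $a=\rho=Z\in[1,\kappa]$ on the other half. The transfer matrices give $\sin^2(\sqrt{\lambda_1}/2)=ts$. Here $t=4Z/(1+Z)^2$ ranges over an interval $[t_*,1]$ with $0<t_*<1$. Thus
$$\lambda_1=\Psi(ts),\qquad\Psi(z)=4\arcsin^2\sqrt z=\sum_{n\ge1}\alpha_nz^n,\qquad\alpha_n=\frac{2\cdot4^n}{n^2\binom{2n}n}\ge n^{-3/2}.$$
For nodes $t_0,\dots,t_M\in[t_*,1)$, consider the matrix $\mathbf S=(\Psi(t_it_j))$. If $\mathsf w_M<\epsilon$, then $\mathbf S$ is entrywise within $\epsilon$ of a singular matrix. Hence
$$\lambda_{\min}(\mathbf S)\le(M+1)\,\mathsf w_M.\tag{14}$$

Write $x_i=\frac{1-t_i}{1+t_i}\in(0,x_*]$, where $x_*=\frac{1-t_*}{1+t_*}$. Choose the nodes to maximize
$$\prod_ix_i^{1/4}\prod_{i<j}\Big|\frac{x_i-x_j}{x_i+x_j}\Big| .$$
Each $x_i$ then maximizes $H_i(x)=x^{1/4}\prod_{j\ne i}\big|\frac{x-x_j}{x+x_j}\big|$ on $(0,x_*]$. Average $\log H_i$ with respect to $dx/x$ over $[x_*e^{-U},x_*]$, and use $\int_0^\infty\log\big|\frac{x+1}{x-1}\big|\frac{dx}x=\frac{\pi^2}2$. With $U=2\pi\sqrt M$, this gives
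$$\log H_i(x_i)\ge\frac14\log x_*-\frac U8-\frac{\pi^2M}{2U}=\frac14\log x_*-\frac\pi2\sqrt M.\tag{15}$$

Let $v$ be a real unit vector, and choose $i$ with $v_i^2\ge1/(M+1)$. Set
$$f(z)=z\,\frac{1-z}{1-t_iz}\prod_{j\ne i}\frac{z-t_j}{1-t_jz}=\sum_{n\ge1}f_nz^n .$$
On the unit circle, $|1-z|\le2|1-t_jz|$, so each Blaschke factor has derivative at most $4/|1-z|$ in modulus. Hence $|f'|\le CM/|1-t_iz|$ there. The embedding $L^{4/3}\subset H^{-1/4}$ on the circle gives
$$\sum_nn^{3/2}|f_n|^2\le C\|f'\|_{L^{4/3}}^2\le CM^2x_i^{-1/2}.$$
Now $v_if(t_i)=\sum_nf_n\sum_jv_jt_j^n$, and $v^T\mathbf Sv=\sum_n\alpha_n(\sum_jv_jt_j^n)^2$. Also $\big|\frac{t_i-t_j}{1-t_it_j}\big|=\big|\frac{x_i-x_j}{x_i+x_j}\big|$. The Cauchy–Schwarz inequality and (15) yield
$$v^T\mathbf Sv\ \ge\ cM^{-2}x_i^{1/2}v_i^2f(t_i)^2\ \ge\ cM^{-3}H_i(x_i)^2\ \ge\ cM^{-3}e^{-\pi\sqrt M}.$$
Together with (14), this proves the lower bound. ∎

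### D.3 The Lower Bound in Higher Dimensions

Take $\rho=1$ and the constant tensor
$$a\xi\cdot\xi=(\xi_1+\sigma\xi_2)^2+\xi_2^2+\dots+\xi_d^2,\qquad0\le\sigma\le\sigma_0,$$
where $\sigma_0\le1$ is small enough that these media lie in $\mathfrak M$. Then $\lambda_1(k)=\min_{g\in2\pi\mathbb Z^d}a(k+g)\cdot(k+g)$. At $k=(\pi-x,1,0,\dots,0)$, with $0\le x\le\sigma_0$, this equals $1+(\pi-|x-\sigma|)^2$.

Let $n=2M+2$ and $h=\sigma_0/(n+1)$. For $1\le i,j\le n$, the centered second difference with step $h$, taken at $x=ih$ for the medium $\sigma=jh$, equals $2h^2-4\pi h\,\delta_{ij}$. If $\mathsf w_M<\epsilon$, then $4\pi h\,\mathbf I_n$ is entrywise within $4\epsilon$ of a matrix of rank at most $M+1$. Comparing Frobenius norms gives $4\pi h\sqrt{M+1}\le4\epsilon n$. Hence $\mathsf w_M\ge cM^{-3/2}$, which completes the proof of Theorem 3.4. ∎

## References

[1] Zhang, L., You, H., Yu, Y.: MetaNOR: a meta-learnt nonlocal operator regression approach for metamaterial modeling. arXiv:2206.02040 (2022)

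[2] You, H., Yu, Y., Trask, N., Gulian, M., D'Elia, M.: Data-driven learning of nonlocal physics from high-fidelity synthetic data. Comput. Methods Appl. Mech. Eng. **374**, 113553 (2021)

[3] You, H., Yu, Y., Silling, S., D'Elia, M.: Data-driven learning of nonlocal models: from high-fidelity simulations to constitutive laws. AAAI Spring Symposium: MLPS (2021)

[4] Tripuraneni, N., Jin, C., Jordan, M.: Provable meta-learning of linear representations. ICML, 10434–10443 (2021)

[5] Kuchment, P.: An overview of periodic elliptic operators. Bull. Amer. Math. Soc. **53**, 343–414 (2016)

[6] Weckner, O., Silling, S.: Determination of nonlocal constitutive equations from phonon dispersion relations. Int. J. Multiscale Comput. Eng. **9**, 623–634 (2011)

[7] Santosa, F., Symes, W.: A dispersive effective medium for wave propagation in periodic composites. SIAM J. Appl. Math. **51**, 984–1005 (1991)

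[8] Kazemi, A., et al.: Drawing dispersion curves: band structure customization via nonlocal phononic crystals. Phys. Rev. Lett. **131**, 176101 (2023)

[9] Wang, Y., Craster, R., Li, G.: An hp-adaptive sampling algorithm for dispersion relation reconstruction of 3D photonic crystals. arXiv:2406.10523 (2024)

[10] Srivastava, A.: On the optimality of reduced-order models for band structure computations: a Kolmogorov $n$-width perspective. arXiv:2604.04338 (2026)

[11] Opalka, D., Domcke, W.: Interpolation of multi-sheeted multi-dimensional potential-energy surfaces via a linear optimization procedure. J. Chem. Phys. **138**, 224103 (2013)

[12] Marx, S., Pauwels, E., Weisser, T., Henrion, D., Lasserre, J.B.: Semi-algebraic approximation using Christoffel–Darboux kernel. arXiv:1904.01833 (2019)

[13] De Vito, E., Rosasco, L., Toigo, A.: Learning sets with separating kernels. Appl. Comput. Harmon. Anal. **37**, 185–217 (2014)

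[14] Kolmogorov, A.N., Tikhomirov, V.M.: $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. Uspekhi Mat. Nauk **14**(2), 3–86 (1959)

[15] Bandtlow, O., Nivoche, S.: New solution of a problem of Kolmogorov on width asymptotics in holomorphic function spaces. arXiv:1906.00918 (2019)

[16] Mandache, N.: Exponential instability in an inverse problem for the Schrödinger equation. Inverse Problems **17**, 1435–1444 (2001)

[17] Colding, T., Minicozzi, W.: Harmonic functions on manifolds. Ann. of Math. **146**, 725–747 (1997)

[18] Li, P.: Harmonic sections of polynomial growth. Math. Res. Lett. **4**, 35–44 (1997)

[19] Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.: Learnability and the Vapnik–Chervonenkis dimension. J. ACM **36**, 929–965 (1989)

[20] Vessella, S.: A continuous dependence result in the analytic continuation problem. Forum Math. **11**, 695–703 (1999)

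[21] DeVore, R., Howard, R., Micchelli, C.: Optimal nonlinear approximation. Manuscripta Math. **63**, 469–478 (1989)

[22] Kohn, W.: Analytic properties of Bloch waves and Wannier functions. Phys. Rev. **115**, 809–821 (1959)

[23] Brown, B.M., Eastham, M.S.P., Schmidt, K.M.: Periodic Differential Operators. Birkhäuser (2013)

[24] Tanaka, K., Okayama, T., Sugihara, M.: An optimal approximation formula for functions with singularities. arXiv:1610.06844 (2016)

[25] Newman, D.J.: Rational approximation to $|x|$. Michigan Math. J. **11**, 11–14 (1964)
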